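# The Bayes Learning Curve of In-Context Prediction with Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) on Linear Gaussian State Space Models (LG-SSMs) is judged against the Bayes-optimal predictor, whose excess risk is customarily identified with the Cramér–Rao value. We ask how long the context must be before that value is correct, and what the Bayes risk is until then. For the task prior of Zhang and Xing, with latent dimension $d\to\infty$, $m$ outputs and a context length $k$ superpolynomial in $d$, we prove that the relative excess risk is asymptotic to $\frac m2\,\mathcal C(s)\frac{\log k}{k}$. Here $s=\lim m\log k/d$, and $\mathcal C(s)$ is a condenser capacity constrained by the prior density of the eigenvalues. The Cramér–Rao value $2d/k$ is correct exactly when $s\ge s_*$, where $s_*\approx7.9$ for their prior. Below this threshold the Bayes risk is strictly smaller. We also prove that least-squares autoregression, even with the best order, loses at least a factor $(1+\alpha)/(1-\alpha)$, where $\alpha$ is the lower edge of the spectrum.

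## 1 Introduction

A sequence model trained on many tasks can at best reproduce the posterior predictive mean under the task prior. Zhang and Xing [1] take this as the organizing principle for selective state space models (SSMs). They draw tasks from an explicit prior over LG-SSMs, evaluate the Bayes predictor by Monte Carlo, and describe its efficiency through the Cramér–Rao bound.

However, that description fixes the task dimension and sends the context length to infinity. Each of the $2md+O(1)$ identifiable parameters then costs the same amount, and the relative excess risk is about $2d/k$. The prior of [1] places all $d$ eigenvalues in one real interval, where decaying exponentials are very hard to tell apart. How many of these parameters does a context of length $k$ pay for?

The answer is an electrostatic one. Charge is placed on the spectral interval, inside the grounded unit circle, until its potential reaches a level proportional to $\log k$. Its density may nowhere exceed the supply of eigenvalues. The total charge counts the parameters that are learned.

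We make three contributions.

First, we determine the dimension of the task family at resolution $k^{-1/2}$. We also show that typical tasks form an almost flat graph over one deterministic subspace of that dimension (Lemma 1).

Second, we obtain the Bayes risk with its exact constant, and locate the exponential context length at which the Cramér–Rao value takes over (Theorem 1).

Third, we separate Bayesian prediction from a consistent form of empirical risk minimization (ERM), by a factor that is unbounded as the dynamics become slow (Theorem 2).

## 2 Related Work

Three lines of research bear on the question.

### 2.1 In-Context Prediction of Linear Systems

Our task prior and the comparison with ERM come from [1]. None of its theorems is used. Cole et al. [2] give an $O(\log k/k)$ bound for Transformers on fully observed systems, and Tang et al. [3] study how selective SSMs generalize when filtering unknown systems. Online methods give regret bounds for unknown linear systems [4, 5]. These guarantees are upper bounds and do not determine the Bayes risk.

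### 2.2 Parameter Counting and Ill-Conditioning

For fixed dimension, the parameter count is classical [6, 7]. Exact constants at the rate $\log k/k$ are known for convex classes of analytic functions [8]. Sums of exponentials are the standard example of a "sloppy" model, and Quinn et al. [9] bound the widths of such model manifolds. The closest statistical work is that of Sun, Li and Mo [10]. They bound the smallest Fisher eigenvalue for real poles from above, and deduce that unbiased pole estimation needs superpolynomially many samples. Their bound is one-sided and concerns identification. We obtain matching bounds for prediction, over all estimators.

### 2.3 Constrained Potential Theory

Equilibrium problems with an upper constraint are due to Rakhmanov [11] and to Dragnev and Saff [12]. Kuijlaars [13] used them to decide which eigenvalues the Lanczos method finds, and Beckermann and Gryson [14] treated rational functions on discrete sets. We borrow from them the idea of spending one zero on each eigenvalue in the saturated region. Our lower bound adapts the van Trees argument [15].

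The new steps are a matrix-valued construction of those zeros, a flatness estimate for pairs of tasks, and a van Trees bound that counts Fisher eigenvalues task by task.

## 3 Problem Formulation and Preliminaries

A task $\theta=(A,C,Q,R)$ generates the stationary process
$$\mathbf z_t=A\mathbf z_{t-1}+\mathbf w_t\in\mathbb R^d,\qquad x_t=C\mathbf z_t+\mathbf v_t\in\mathbb R^m,$$
with independent noises $\mathbf w_t\sim\mathcal N(0,Q)$ and $\mathbf v_t\sim\mathcal N(0,R)$. A predictor $f$ has risk $R_k(f)=\mathbb E\|f(x_{1:k})-x_{k+1}\|^2$, averaged over tasks and noise. The minimizer is $f_k^*=\mathbb E[x_{k+1}\mid x_{1:k}]$. Let $R_\infty$ be the risk of the steady-state Kalman predictor that knows $\theta$, and put $\mathcal E_k(f)=R_k(f)-R_\infty$.

### 3.1 Task Prior and Asymptotic Regime

The four matrices are independent.

- $A$ is symmetric with Haar eigenvectors and i.i.d. eigenvalues $\lambda_i\sim\mu$. The law $\mu$ has a positive Lipschitz density on $[\alpha,\beta]\subset(0,1)$.
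- $C$ has i.i.d. standard Gaussian entries.
- $Q$ has Haar eigenvectors and i.i.d. eigenvalues $q_i$, with a positive Lipschitz density on a compact interval in $(0,\infty)$.
- $R$ has its eigenvalues in a fixed compact subset of $(0,\infty)$.

This includes the prior of [1, Appendix B.1], where $\mu$ is uniform on $[0.7,0.95]$. By rotation invariance we take $A=\operatorname{diag}(\lambda_i)$.

Write $\kappa=\log k$. Throughout, $m$ is fixed and
$$d\to\infty,\qquad \log d=o(\kappa),\qquad m\kappa/d\to s\in[0,\infty).$$
"Whp" means with probability tending to one.

### 3.2 Constrained Capacity

For a measure $\nu$ on $[\alpha,\beta]$ with mass $|\nu|$, define the Green potential
$$U^\nu(x)=\int\log\frac{1-xy}{|x-y|}\,d\nu(y).$$
Let $\nu_s$ maximize $2|\nu|-\int U^\nu d\nu$ subject to $0\le\nu\le4\mu/s$, with no upper constraint when $s=0$. Set
$$\mathcal C(s)=|\nu_s|,\qquad D_k=\tfrac12m^2\,\mathcal C(s)\,\kappa .$$
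For $s>0$ the maximizer exists by weak compactness, and it is unique because Green energy is strictly positive definite. It is characterized by the first-order conditions
$$U^{\nu_s}\le1\quad\nu_s\text{-a.e.},\qquad U^{\nu_s}\ge1\quad(4\mu/s-\nu_s)\text{-a.e.}\tag{1}$$
In particular $\mathcal C(s)>0$.

The measure $\nu_0$ is the classical condenser measure [16]. It is absolutely continuous and satisfies $U^{\nu_0}=1$ on $[\alpha,\beta]$. Its mass is the reciprocal of the Grötzsch modulus,
$$\mathcal C(0)=\frac{2\,\mathsf K(\varrho)}{\pi\,\mathsf K(\sqrt{1-\varrho^2})},\qquad\varrho=\frac{\beta-\alpha}{1-\alpha\beta},$$
where $\mathsf K$ is the complete elliptic integral of the first kind.

### 3.3 Autoregressive Coordinates and the ERM Baseline

Our theorems concern ratios of risks, so we may rescale the observations. We multiply them by a deterministic $\sqrt\varsigma$, with $\varsigma\asymp1/d$, so that their spectral density converges to $\bar S(\omega)I_m$ with $\int\log\bar S=0$. Then $R_\infty\to m$ (Appendix A.1).

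Let $\Gamma_j=\mathbb E_\theta\,x_{t+j}x_t^\top$. Let $u_t^\ell$ stack $x_t,\dots,x_{t-\ell+1}$, and let $T_\ell$ be its covariance. Write $\Phi_\ell u_t^\ell=\mathbb E_\theta[x_{t+1}\mid u_t^\ell]$, with error covariance $\Sigma_\ell$.

Fix $L=\lceil K_0\kappa\rceil$, where $K_0$ is any sufficiently large constant. Let $\bar T$ be the covariance of $u_t^L$ under the spectrum $\bar SI_m$, and put
$$\Psi=\Phi_L\bar T^{1/2},\qquad\tilde u=\bar T^{-1/2}u_k^L,\qquad\Xi=(\Psi,\Sigma_L/\sqrt2).$$
These coordinates carry the Frobenius norm. Let $J$ be the Jacobian of $\Xi$ with respect to $\vartheta=(\lambda,C,Q)$.

The ERM baseline of order $\ell$ is $f^{\rm ERM}_\ell=\hat\Phi_\ell u_k^\ell$, where
$$\hat\Phi_\ell\in\arg\min_{\|\Phi\|_F\le d^2}\ \sum_{t=\ell}^{k-1}\|x_{t+1}-\Phi u_t^\ell\|^2 .$$
The constraint only ensures finite moments, and it is inactive whp.

## 4 Main Theoretical Results

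We first describe the geometry of the task family, and then derive the learning curve and the separation from it.

### 4.1 The Effective Dimension of the Task Family

**Lemma 1 (Effective Dimension Lemma).** Fix $\epsilon\in(0,1/4)$. For large $d$ the following hold, with implied constants independent of $\epsilon$.

**(a)** Whp, at least $D_k-O(\epsilon\kappa)$ singular values of $J$ are at least $k^{-1/2+\epsilon/4}$.

**(b)** There are a constant $\delta>0$, a deterministic subspace $V$ with $\dim V\le D_k+O(\epsilon\kappa)$, and a compact set $\mathcal G$ of tasks of probability $1-o(1)$, such that all $\theta,\theta'\in\mathcal G$ satisfy
$$\operatorname{dist}(\Psi-\Psi',V)\le k^{-\delta}\Big(k^{-1/2}+\sum_{j=0}^L\|\Gamma_j-\Gamma_j'\|\Big).$$

*Proof Sketch.* Both parts use a Blaschke product whose zeros are sampled from $\nu_s$. For (a), it turns the Jacobian into a block Cauchy matrix with few small singular values. For (b), it makes the unsaturated poles negligible, while two matrix functions cancel the saturated poles exactly. The maximum principle then applies. The complete proof is in Appendix A.2.

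### 4.2 Theorem 1: The Bayes Learning Curve

**Theorem 1 (Bayes Risk).** In the setting of Section 3.1,
$$\frac{\mathcal E_k(f_k^*)}{R_\infty}=(1+o(1))\,\frac m2\,\mathcal C(s)\,\frac{\log k}{k}.$$
Moreover $\mathcal C(s)\le\min\{\mathcal C(0),4/s\}$. The ratio of this risk to the Cramér–Rao value $2d/k$ tends to $s\,\mathcal C(s)/4$, which equals $1$ if and only if
$$s\ge s_*:=4\max_{[\alpha,\beta]}U^\mu .$$

*Proof Intuition.* For the upper bound, a crude estimate of the task already determines the component of $\Psi$ orthogonal to $V$, by Lemma 1(b). Only $\dim V$ coordinates remain to be fitted. For the lower bound, we integrate by parts along a regularized inverse of $J$. The term contributed by the prior is negligible, because a bounded rational function of moderate degree has small total variation. The complete proof is in Appendix A.3.

The lower bound applies to every architecture and every amount of meta-training. The fraction $s\,\mathcal C(s)/4$ of parameters learned depends on $m$ and $k$ only through $k^m$. In this sense, doubling the number of outputs is worth squaring the context length.

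### 4.3 Theorem 2: Statistical Separation from Least Squares

The ERM baseline of [1] is misspecified by design. An autoregression of growing order is consistent, which makes it a stronger competitor.

**Theorem 2 (Risk Separation).** For every deterministic sequence of orders $1\le\ell\le d^{O(1)}$,
$$\liminf\frac{\mathcal E_k(f_\ell^{\rm ERM})}{\mathcal E_k(f_k^*)}\ \ge\ \frac1{\mathcal C(s)}\int\frac{1+y}{1-y}\,d\nu_s(y)\ \ge\ \frac{1+\alpha}{1-\alpha}.$$

*Proof Strategy.* The directions in $V$ are concentrated at low frequencies, whereas an autoregression spreads its parameters evenly over all frequencies. If its bias is small, Theorem 1 forces it to contain almost all of $V$. It must then pay the low-frequency price at every frequency. The complete proof is in Appendix A.4.

## 5 Numerical Values for the Benchmark Prior

For $\mu$ uniform on $[0.7,0.95]$, the formulas give $\mathcal C(0)\approx0.67$ and $s_*\approx7.9$.

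| Regime | Relative Bayes excess risk | Lower bound on ERM/Bayes |
|---|---|---|
| $s=0$ | $\approx0.335\,m\log k/k$, independent of $d$ | $17/3$ |
| $0<s<s_*$ | $\frac{s\mathcal C(s)}4\cdot\frac{2d}k$, below $2d/k$ | $17/3$ |
| $s\ge s_*$ | $2d/k$ | $8\log6-1\approx13.3$ |

The first experiment of [1] uses $d=4$, $m=2$ and $k=32$. For those dimensions $e^{s_*d/m}\approx7\times10^6$. This comparison is only indicative, since the theorem is asymptotic in $d$. We report no simulations.

## 6 Discussion and Future Work

### 6.1 Broader Implications

For this family the Cramér–Rao value is the wrong benchmark at every context length covered by Theorem 1 with $s<s_*$. A model that matches it there is not Bayes-optimal. When $s=0$, such a model is worse than the Bayes predictor by an unbounded factor.

### 6.2 Future Directions

Our proofs discard powers of $d$, so they do not cover contexts polynomial in $d$. They also use real eigenvalues and fixed $m$. Theorem 2 is a lower bound on the ratio, and it does not cover penalties adapted to the prior. Whether a trained selective SSM follows the curve of Theorem 1 remains open.

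## Appendix A.1: Standing Estimates

We write "poly" for a quantity bounded by a fixed power of $d$. Thus $\mathrm{poly}=k^{o(1)}$ and $\kappa=O(d)$. The unit circle is $\mathbb T$, and $F^*(z)=F(1/z)^\top$. The part of a Laurent series with strictly negative powers is $[F]_-$. Everything in this appendix holds for any $L$ with $K_0\kappa\le L\le\mathrm{poly}$.

### The Spectral Density

Let $c_i$ be the columns of $C$. The state covariance has entries $Q_{ij}/(1-\lambda_i\lambda_j)$. Therefore
$$S(z)=\sum_{j\in\mathbb Z}\Gamma_jz^{-j}=\varsigma\big[C(I-A/z)^{-1}Q(I-Az)^{-1}C^\top+R\big]=\Gamma_0+G+G^*,$$
where
$$G(z)=\varsigma\sum_{i=1}^d\frac{c_ib_i^\top}{z-\lambda_i},\qquad b_i=\lambda_i\sum_j\frac{Q_{ij}c_j}{1-\lambda_i\lambda_j}.\tag{2}$$

Let $\mathcal A(z)=I-\sum_{j\ge1}\phi_jz^{-j}$ be the whitening filter and $\Sigma$ the innovation covariance, so that $\mathcal AS\mathcal A^*=\Sigma$. Put $W=\varsigma(CC^\top+R)$.

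In coordinates where $W=I$, the function $S$ is uniformly positive on $\mathbb T$ and uniformly bounded on a fixed annulus. Hence $S^{-1}$ is uniformly bounded on a smaller fixed annulus. In the identity $\mathcal A=\Sigma(\mathcal A^*)^{-1}S^{-1}$, the middle factor has only nonnegative powers and is bounded in $L^2(\mathbb T)$. So for a constant $r_1\in(\beta,1)$,
$$\|W^{-1/2}\phi_jW^{1/2}\|=O(r_1^j),\qquad0\preceq\Sigma_L-\Sigma\preceq O(r_1^{2L})\,W.$$
Fix $r_0\in(r_1,1)$ and $r=(1+r_0)/2$.

Suppose $\|C\|\le d$. Then $\|W^{\pm1}\|\le\mathrm{poly}$, and $\|\Phi_\ell\|_F=O(d)$ for all $\ell$. For large $K_0$, the tails $\sum_{j>L}(\|\phi_j\|+\|\Gamma_j\|)$ and the difference $\Phi_L-(\phi_1,\dots,\phi_L)$ are $O(k^{-20})$.

### Typical Tasks

Given $(\lambda,Q)$, the matrix $S(e^{i\omega})/\varsigma-R$ has mean $\sum_iQ_{ii}|1-\lambda_ie^{i\omega}|^{-2}I_m$ and entries of variance $O(d)$. By the law of large numbers,
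$$\frac{S(e^{i\omega})}{\varsigma d}\to\mathbb Eq_1\int|1-\lambda e^{i\omega}|^{-2}d\mu(\lambda)\;I_m$$
in probability. The convergence is uniform in $\omega$, since the Lipschitz constant is $O(\|C\|^2/d)$. This defines $\varsigma$ and $\bar S$.

Call $\vartheta$ *typical* if the following hold, as they do whp:

- $\|C\|\le2\sqrt d$.
- The $q_i$ are $d^{-3}$-separated, and all $\lambda_i$ and $q_i$ are at least $d^{-3}$ from the ends of their intervals.
- $\sup_{\mathbb T}\|S-\bar SI\|$ is at most a suitable deterministic $o(1)$, for all admissible $R$.

On the $d^{-10}$-neighborhood of the typical set, Szegő's formula and the monotonicity of prediction error in the spectrum give
$$\Sigma=I+o(1),\qquad\Sigma_L=I+o(1),\qquad\operatorname{Cov}_\theta\tilde u=I+o(1)\tag{3}$$
in operator norm. Since $\|W\|$ has bounded moments, $R_\infty=\mathbb E\operatorname{tr}\Sigma\to m$.

By Weyl's integration formula, the density of $Q$ is proportional to the product of its eigenvalue densities divided by $\prod_{i<j}|q_i-q_j|$. On the same neighborhood, the prior density $\pi$ of $\vartheta$ therefore satisfies
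$$\|\nabla\log\pi\|=O(d^5).\tag{4}$$

### Reduction to an Autoregression

Orthogonality of the innovation gives $\mathcal E_k(f)=\mathbb E\|f-\sum_j\phi_jx_{k+1-j}\|^2$. We make three changes.

1. Replace the target by $Y=\Psi\tilde u$. This moves it by $O(k^{-10})$ in $L^2$.
2. Condition the prior on $\|C\|\le d$. This discards probability $e^{-\Omega(d^2)}$.
3. Replace the data by the stationary Gaussian autoregression with parameters $(\Phi_L,\Sigma_L)$. It has the same $\Gamma_0,\dots,\Gamma_L$. By the chain rule, the Kullback–Leibler divergence is at most $\frac k2\log(\det\Sigma_L/\det\Sigma)=O(k^{-20})$.

The joint law changes by $O(k^{-10})$ in total variation. Since $Y$ has a bounded fourth moment, truncating it at norm $k$ shows that $\sqrt{\mathcal E_k(f_k^*)}$ changes by $O(1/k)$. The same holds for $f_\ell^{\rm ERM}$, whose fourth moment is poly. We work in this modified model from now on.

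Its spectral density is $S_L=\mathcal A_L^{-1}\Sigma_L(\mathcal A_L^*)^{-1}$, where the filter $\mathcal A_L$ built from $\Phi_L$ is within $k^{-10}$ of $\mathcal A$ on $\mathbb T$. Thus, on $\mathbb T$ and for any variation $\dot\Xi$,
$$\|S_L^{\pm1}\|\le\mathrm{poly},\qquad\|\dot S_L\|\le\mathrm{poly}\,\|\dot\Xi\|.\tag{5}$$

### Gaussian Computations

Let $l_1,l_2$ be linear forms of norm at most $a$ in a standard Gaussian vector. Let $g_1,g_2$ be centered quadratic forms with matrices $N_1,N_2$ of operator norm at most $b$. The matrix $N_0$ of $l_1l_2$ has nuclear norm at most $a^2$, so
$$\begin{aligned}|\operatorname{Cov}(l_1l_2,g_1)|&=2|\operatorname{tr}N_0N_1|\le2a^2b,\\|\operatorname{Cov}(l_1l_2,g_1g_2)|&=8|\operatorname{tr}N_0N_1N_2|\le8a^2b^2.\end{aligned}\tag{6}$$
This controls the dependence between $\tilde u$ and statistics of the whole context.

By (5), each centered sample autocovariance up to lag $L$ is a quadratic form of operator norm $\mathrm{poly}/k$ and rank $O(k)$. It is therefore $\mathrm{poly}/\sqrt k$ in every fixed $L^q$. Outside an event of probability smaller than any power of $1/k$, all these deviations are below $k^{-1/4}$. There the ERM constraint is inactive, and we may expand the inverse sample covariance. On the exceptional event we use the constraint. For $\ell\le L$ this gives
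$$\hat\Phi_\ell=\Phi_\ell+Z_\ell+O_{L^q}(\mathrm{poly}/k),\qquad Z_\ell=\frac1{k-\ell}\sum_{t=\ell}^{k-1}(x_{t+1}-\Phi_\ell u_t^\ell)\,u_t^{\ell\top}T_\ell^{-1}.\tag{7}$$
The entries of $Z_\ell$ are centered quadratic forms of operator norm $\mathrm{poly}/k$. For $\ell=L$ the summands are martingale differences, so $\operatorname{Cov}_\theta Z_L=\Sigma_L\otimes T_L^{-1}/(k-L)$.

Put $\hat\Psi=\hat\Phi_L\bar T^{1/2}$ and $f_0=\hat\Psi\tilde u$. By (6), Gaussian hypercontractivity and the moment bounds on $W$,
$$\|f_0-Y\|_{L^q}=O(\sqrt{L/k}).\tag{8}$$
For a typical task and any deterministic linear contraction $P$ of $\mathbb R^{m\times mL}$, (3) and (6) give
$$k\,\mathbb E_\theta\big\|[P(\hat\Psi-\Psi)]\tilde u\big\|^2=\|P\|_F^2+o(L).\tag{9}$$

## Appendix A.2: Complete Proof of Lemma 1 (Effective Dimension Lemma)

### Setup

If $s>0$, let $\nu=\nu_s$ and $h=\frac s4\,d\nu/d\mu\le1$.

If $s=0$, obtain $\nu$ by truncating the density of $\nu_0$ at a large constant. By Dini's theorem we can arrange $1-\epsilon\le U^\nu\le1$ on $[\alpha,\beta]$ and $|\nu_0|-|\nu|\le\epsilon$. In this case let $h\le1$ be a fixed positive multiple of $d\nu/d\mu$.

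In both cases $\bar\nu=\nu/|\nu|$ has a bounded density.

Call the last $m$ indices *spare*. *Mark* each other index $i$ independently with probability $h(\lambda_i)$. Given the marked set, the marked eigenvalues are i.i.d. with law $\bar\nu$, and they satisfy $U^\nu(\lambda_i)\le1$. Whp their number is $(1+o(1))m\kappa|\nu|/4$ if $s>0$, and is much larger than $\kappa$ if $s=0$.

For $n\asymp\kappa$, draw $y_1,\dots,y_n$ independently from $\bar\nu$, and put
$$B(z)=\prod_{j\le n}\frac{z-y_j}{1-y_jz}.$$
For $x\in[\alpha,\beta]$, the summands of $\log|B(x)|$ have uniformly exponential tails. Bernstein's inequality, union bounds and $\log d=o(\kappa)$ show that whp, for all $i$ and $j$,
$$\log|B(\lambda_i)|=-\frac n{|\nu|}U^\nu(\lambda_i)+o(\kappa),\qquad|\lambda_i-y_j|\ge d^{-3}.\tag{10}$$

Given colors $a_i,a_i'\in\{1,\dots,m\}$ for some marked indices, define a *reference point* $(C^0,Q^0)$. Set $c_i=e_{a_i}$ for those indices, and $c_{d-m+a}=e_a$ for the spare ones. Set $Q_{ij}=Q_{ji}=(1-\lambda_i\lambda_j)/\lambda_i$ for $j=d-m+a_i'$. Let all other entries vanish. By (2), $b_i=e_{a_i'}$ at this point. We only evaluate polynomials there, so $Q^0$ need not be positive.

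### A Determinant Estimate

A *Cauchy block* is, up to signs and transposition, a square matrix $[(y_j-\xi_i)^{-t}]$ with rows $j$ and columns $(i,t)$, where $1\le t\le t_i\le2$. Its nodes are independent with law $\bar\nu$, except that $n_*$ of the nodes $\xi_i$ with $t_i=1$ are uniform on $[2,3]$.

**Lemma 2.** Let $M$ be a square matrix of size $O(\kappa)$. Suppose that:

- its entries are polynomials of degree at most 3 in $(C,Q)$, with random coefficients independent of $(C,Q)$;
- $\|M\|\le\mathrm{poly}$ whp;
- its value $M^0$ at the reference point is, after permuting rows and columns, a direct sum of $O(1)$ Cauchy blocks.

Then its singular values satisfy
$$\sum_i\log^-\sigma_i(M)=O_P(\kappa\log d+n_*^2).$$

*Proof.* Give $\xi_i$ the charge $t_i$ and each $y_j$ the charge $-1$. By the confluent Cauchy formula, $\log|\det|$ of a block is the sum, over pairs of nodes, of the product of their charges times the logarithm of their distance.

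The expected logarithmic distance is finite and depends only on the laws of the two nodes. The two classes of nodes have total charges $n_*$ and $-n_*$. Hence $\mathbb E\log|\det M^0|=O(n_*^2+\kappa)$.

The expected logarithm of the inverse minimal gap between nodes is $O(\log d)$. So Hadamard's inequality gives $\mathbb E\log^+|\det M^0|=O(\kappa\log d)$. By Markov's inequality, $\log^-|\det M^0|=O_P(\kappa\log d+n_*^2)$.

Now fix the coefficients. Then $P=\det M$ is a polynomial of degree at most $N_P=O(\kappa)$ in $p\le d^2$ variables. Partition $\mathbb R^p$ into cubes of side $d^{-12}$. By (4), whp $(C,Q)$ falls in a cube $\mathcal K$, within distance poly of the origin, on which its density varies by a factor of at most 2.

The Brudnyi–Ganzburg inequality [17] states that, for measurable $E\subset\mathcal K$,
$$\sup_{\mathcal K}|P|\le\big(4p|\mathcal K|/|E|\big)^{N_P}\sup_E|P|.$$
So $|P|\ge d^{-3N_P}\sup_{\mathcal K}|P|$ outside a fraction $4/d$ of the cube. Chebyshev's growth bound, on the line from the center of $\mathcal K$ to the reference point, gives $|\det M^0|\le\mathrm{poly}^{N_P}\sup_{\mathcal K}|P|$.

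Thus $\log|\det M|\ge\log|\det M^0|-O(\kappa\log d)$ whp. The claim follows because $\sum_i\log^+\sigma_i(M)=O(\kappa\log d)$ whp. ∎

### Part (a): Many Large Singular Values

Let $N$ be the multiple of $m^2$ nearest to $(1-\epsilon)m\kappa|\nu|/4$, and let $n=2N/m$. Keep the first $N$ marked indices, and assign each pair of colors to $N/m^2$ of them. By (10), these indices satisfy $|B(\lambda_i)|\ge k^{-(1-\epsilon)/2-o(1)}$.

Varying $b_i$, all but one coordinate of $c_i$, and $\lambda_i$ in (2) produces the $2m$ functions
$$\frac{c_ie_a^\top}{z-\lambda_i}\ \ (a\le m),\qquad\frac{e_ab_i^\top}{z-\lambda_i}\ \ (a\ne a_i),\qquad\frac{c_ib_i^\top}{(z-\lambda_i)^2}.$$
Let $\Delta_\zeta$ be their linear combination with coefficients $\zeta\in\mathbb R^{2mN}$. The map $M\zeta=(\Delta_\zeta(y_j))_{j\le n}$ is square, because $m^2n=2mN$.

At the reference point each of these functions occupies a single matrix entry. Each entry receives $N/m$, $N/m-N/m^2$ and $N/m^2$ functions of the three types, which form a Cauchy block of size $n$. By Lemma 2 with $n_*=0$, whp only $o(\kappa)$ singular values of $M$ are below $k^{-\epsilon/8}$.

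The sum of the principal parts of $B\Delta_\zeta$ in the unit disc equals $\Delta_{\Lambda\zeta}$, where $\Lambda$ is block diagonal with blocks $B(\lambda_i)(I+\mathcal N_i)$. Here $\mathcal N_i$ sends the double pole to $(B'/B)(\lambda_i)\,c_ib_i^\top/(z-\lambda_i)$ and annihilates the other generators. So $\mathcal N_i^2=0$ and $\|\mathcal N_i\|\le\mathrm{poly}$.

Since $B(y_j)=0$, Cauchy's formula gives
$$\Delta_{\Lambda\zeta}(y_j)=-\frac1{2\pi i}\oint_{\mathbb T}\frac{B(z)\Delta_\zeta(z)}{z-y_j}\,dz .$$
Hence $\|M\Lambda\zeta\|\le\mathrm{poly}\,\|\Delta_\zeta\|_{L^2(\mathbb T)}$. On a subspace of dimension $2mN-o(\kappa)$ we obtain
$$\|\Delta_\zeta\|_{L^2(\mathbb T)}\ge k^{-1/2+3\epsilon/8-o(1)}\|\zeta\|.\tag{11}$$

It remains to realize $\zeta$ by a variation $\dot\vartheta$. Choose $\dot\lambda$ and $\dot C$ as $\zeta$ prescribes. Whp the matrix of spare columns of $C$ has an inverse of norm poly. For each non-spare $i$, the entries $\dot Q_{ij}=\dot Q_{ji}$ with $j$ spare can then be chosen to give $\dot b_i$ its prescribed value, which is zero if $i$ was not kept. This defines a linear map $\zeta\mapsto\dot\vartheta$ of norm poly. On a subspace of codimension at most $m^2$ the spare $\dot b_j$ also vanish, and there $\dot G=\varsigma\Delta_\zeta$.

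The matrices $\Gamma_1,\dots,\Gamma_L$ are Fourier coefficients of $S_L$. The later ones satisfy $\|\dot\Gamma_j\|\le\mathrm{poly}\,j\beta^j\|\dot\vartheta\|$. So (5) gives
$$\|\dot G\|_{L^2(\mathbb T)}\le\mathrm{poly}\,\|J\dot\vartheta\|+k^{-1}\|\dot\vartheta\|.$$
Together with (11), this shows that $\zeta\mapsto\dot\vartheta$ is injective on a subspace of dimension $2mN-o(\kappa)=D_k-O(\epsilon\kappa)$. It also shows that $\|J\dot\vartheta\|\ge k^{-1/2+\epsilon/4}\|\dot\vartheta\|$ on the image. ∎

### Part (b), Step 1: Cancelling the Saturated Poles

Now take $n=\lceil(1+2\epsilon)\kappa|\nu|/4\rceil$. We claim that whp there are rational $m\times m$ functions $H,\tilde H$ with the following properties, where each $o(\cdot)$ is deterministic.

- **(H1)** Their finite poles are simple and lie among the $y_j$. Their norms are at most $k^{o(1)}$ at all points of the closed unit disc at distance at least $d^{-3}$ from the $y_j$.
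- **(H2)** The area integrals of $\log^-|\det H|$ and $\log^-|\det\tilde H|$ over $r_0\le|z|\le1$ are $o(\kappa)$.
- **(H3)** For every $i$, either $|B(\lambda_i)|^2\le k^{-1/2}$, or both $H(\lambda_i)c_i=0$ and $b_i^\top\tilde H(\lambda_i)=0$.

By (10), the first alternative in (H3) holds whenever $U^\nu(\lambda_i)\ge1-\epsilon$. For $s=0$ we may therefore take $H=\tilde H=I$. For $s>0$ we have $\kappa\asymp d$, and by (1) only the marked and spare indices need to be cancelled.

Color all marked indices cyclically, with $n_a$ of color $a$. Let $n_*=\lceil d^{2/3}\rceil$, so that $n_a+n_*\le n$ whp. Draw $\xi_1,\dots,\xi_{n_*}$ uniformly from $[2,3]$. Consider row vectors $F(z)$ whose $a$-th entry is a linear combination of $(z-y_j)^{-1}$ for $j\le n_a+n_*$. Let $M$ send the coefficients of $F$ to
$$\big((F(\lambda_i)c_i)_{i\text{ marked}},\ (F(\xi_l))_{l\le n_*}\big).$$
This map is square, and at the reference point it splits into $m$ Cauchy blocks. By Lemma 2, the number of its singular values below $\exp(-d^{3/4})$ is $O_P(d^{7/12})$. Whp this is less than $n_*/m$.

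Hence there is a unit vector $\tau\in\mathbb R^{n_*}$ for which each of the $m$ targets $(0,(\tau_le_a^\top)_l)$ is orthogonal to all the corresponding left singular vectors. Solve for these targets, and use the solutions as the rows of a matrix $H_0$. Its coefficients are at most $\exp(d^{3/4})$, and
$$H_0(\lambda_i)c_i=0\quad(i\text{ marked}),\qquad H_0(\xi_l)=\tau_lI.$$

The function $\det H_0$ is analytic on $|z|\ge r_0$, including infinity, and is bounded there by $\exp(O(d^{3/4}))$. At some $\xi_l$ its modulus is at least $d^{-m}$. Apply the Poisson inequality for $\log|\det H_0|$ at that point, in the exterior of any centered circle of radius between $r_0$ and $1$. The Poisson kernel is bounded above and below. So the integral of $\log^-|\det H_0|$ over each such circle is $O(d^{3/4})$.

Put $H=H_0\prod_{j\text{ spare}}(z-\lambda_j)$. Construct $\tilde H^\top$ in the same way from the $b_i$. This proves the claim.

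By Fubini's theorem we can fix distinct $y_j$, whose empirical law converges to $\bar\nu$, such that the construction still succeeds whp. Let $\mathcal G$ be a compact set of probability $1-o(1)$ consisting of typical tasks that satisfy (10) and admit such $H$ and $\tilde H$.

### Part (b), Step 2: A Maximum Principle for Differences

Let $\theta,\theta'\in\mathcal G$, and put $\mathcal D=k^{-1/2}+\sum_{j=0}^L\|\Gamma_j-\Gamma_j'\|$. Taking the left factor from $\theta$ and the right factor from $\theta'$, define
$$F=(BH)\,(G-G')\,(B\tilde H').$$
The two outer factors are analytic on the closed disc. By (H1), (H3) and (10), each pole $\lambda_i$ or $\lambda_i'$ is either cancelled or has a residue of norm at most $k^{-1/2+o(1)}$.

Subtract these principal parts and apply the maximum principle. This gives $\|F\|\le k^{o(1)}\mathcal D$ on $r_0\le|z|\le1$. By Cramer's rule, on the same annulus,
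$$\|B^2(G-G')\|\le\frac{k^{o(1)}\mathcal D}{|\det H\,\det\tilde H'|}.$$
The logarithm of the left side is subharmonic. Average it over a disc of radius $1-r$ centered on $|z|=r$, and use (H2). The remaining part of $S-S'$ is $O(\mathcal D)$ in the unit disc, where $|B|\le1$. Therefore
$$\sup_{|z|=r}\|B^2(S-S')\|\le k^{o(1)}\mathcal D.\tag{12}$$

We transfer (12) to the filters. Put
$$X=\mathcal A(S-S')\mathcal A'^*=\Sigma(\mathcal A^*)^{-1}\mathcal A'^*-\mathcal A\mathcal A'^{-1}\Sigma'.$$
The first term on the right has only nonnegative powers, so
$$\mathcal A'-\mathcal A=[X]_-\Sigma'^{-1}\mathcal A'.$$
On $|z|=r$, the nonnegative part $X-[X]_-$ is $O(\sup_{\mathbb T}\|X\|)=O(\mathcal D)$. Hence (12) also holds with $\mathcal A'-\mathcal A$ in place of $S-S'$.

### Part (b), Step 3: The Subspace

Let $\Theta=z^{\lceil\epsilon\kappa\rceil}B^2$. Cauchy's estimates on $|z|=r$ give, for some $\delta>0$,
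$$\big\|[\Theta(\mathcal A'-\mathcal A)]_-\big\|_{L^2(\mathbb T)}\le r^{\epsilon\kappa}k^{o(1)}\mathcal D\le k^{-2\delta}\mathcal D.$$
Let $\mathcal V$ be the space of square-summable real $m\times m$ series $F=[F]_-$ with $[\Theta F]_-=0$. Its dimension is $m^2\deg\Theta\le D_k+O(\epsilon\kappa)$.

For any $F=[F]_-$, the function $F-\Theta^{-1}[\Theta F]_-$ lies in $\mathcal V$. Since $|\Theta|=1$ on $\mathbb T$, the difference $\mathcal A'-\mathcal A$ is within $k^{-2\delta}\mathcal D$ of $\mathcal V$.

Let $\iota$ keep the first $L$ coefficients of a series and multiply them by $\bar T^{1/2}$. This map has norm $O(1)$, and $\iota(\mathcal A'-\mathcal A)=\Psi-\Psi'+O(k^{-20})$. So $V=\iota\mathcal V$ has the required property. ∎

## Appendix A.3: Complete Proof of Theorem 1 (Bayes Risk)

Since $R_\infty\to m$, the first assertion is equivalent to $k\,\mathcal E_k(f_k^*)=D_k+o(\kappa)$.

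### Stage 1: Upper Bound

Let $\hat\Gamma_j$ be the unbiased sample autocovariances. Choose $\theta'\in\mathcal G$ measurably to minimize $\sum_{j=0}^L\|\hat\Gamma_j-\Gamma_j'\|$, and predict
$$f_1=\big[\Psi'+\Pi_V(\hat\Psi-\Psi')\big]\tilde u,$$
where $\Pi_V$ is the orthogonal projection onto $V$. Then
$$f_1-Y=\big[\Pi_V(\hat\Psi-\Psi)+(I-\Pi_V)(\Psi'-\Psi)\big]\tilde u.$$
If $\theta\in\mathcal G$, then $\sum_j\|\Gamma_j-\Gamma_j'\|\le2\sum_j\|\hat\Gamma_j-\Gamma_j\|$. By Lemma 1(b), the second term contributes at most $k^{-1/2-\delta+o(1)}$ in $L^2$. So (9) gives
$$k\,\mathbb E\big[1_{\mathcal G}\|f_1-Y\|^2\big]\le\dim V+o(\kappa).\tag{13}$$

To handle the remaining tasks, define $f_2=\mathbb E[Y\mid x_{1:k},\theta\in\mathcal G]$ when $\mathbb P(\mathcal G\mid x_{1:k})\ge1/2$, and $f_2=f_0$ otherwise. Jensen's inequality and (8) give
$$\|f_2-Y\|_{L^4}\le3\|f_0-Y\|_{L^4}=O(\sqrt{\kappa/k}).$$
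The event that $\theta\in\mathcal G$ and $\mathbb P(\mathcal G\mid x_{1:k})\ge1/2$ has probability $1-o(1)$. The risk of $f_2$ on this event obeys (13), because the conditional mean is optimal given $\theta\in\mathcal G$. The complement contributes $o(\kappa/k)$ by the Cauchy–Schwarz inequality. Hence $k\,\mathcal E_k(f_k^*)\le D_k+O(\epsilon\kappa)$.

### Stage 2: Lower Bound

Let $\chi=(1-d^{10}\operatorname{dist}(\vartheta,\text{typical set}))_+$ and $\rho=\chi\pi$. By (4), $\rho$ is Lipschitz with compact support, and $\|\nabla\rho\|\le\mathrm{poly}\cdot\pi$. Put
$$\eta=k^{-1/2+\epsilon/8},\qquad J^+=J^\top(JJ^\top+\eta^2I)^{-1},\qquad P=JJ^+ .$$
Then $\|J^+\|\le1/\eta$ and $0\preceq P\preceq I$. By Lemma 1(a),
$$D:=\mathbb E[\chi\operatorname{tr}P]\ge D_k-O(\epsilon\kappa).$$
Take $\epsilon$ small enough that $D\to\infty$.

For $a\le m$, let $v_a=(e_a\tilde u^\top,0)$, a vector in $\Xi$-space that depends only on the data. The $a$-th coordinate of the Bayes error is $\mathrm{err}_a=(f_k^*)_a-\langle\Xi,v_a\rangle$. Let $p_\theta$ be the density of the context, and let $\mathcal S=\nabla_\Xi\log p_\theta$.

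For fixed $R$ and fixed data, the divergence in $\vartheta$ of $\mathrm{err}_a\,\rho\,p_\theta\,J^+v_a$ integrates to zero. Integrating also over $R$ and the data, we get
$$\sum_a\mathbb E\big[\chi\langle v_a,Pv_a\rangle\big]=\sum_a\mathbb E\big[\chi\,\mathrm{err}_a\langle Pv_a,\mathcal S\rangle\big]+\sum_a\mathbb E\big[\mathrm{err}_a\langle v_a,g\rangle\big],\tag{14}$$
where $g_j=\pi^{-1}\sum_i\partial_i(\rho J^+_{ij})$.

*The left side.* By (3), it is at least $(1-o(1))D-m^2$.

*The score term.* The Fisher information of one transition is
$$\operatorname{tr}\big(\Sigma_L^{-1}\dot\Psi\operatorname{Cov}_\theta(\tilde u)\dot\Psi^\top\big)+\tfrac12\operatorname{tr}\big[(\Sigma_L^{-1}\dot\Sigma_L)^2\big]=(1+o(1))\|\dot\Xi\|^2 .$$
By (5), the first $L$ observations contribute only poly to the information. Also by (5), the entries of $\mathcal S$ are centered quadratic forms of operator norm poly. So (6) gives
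$$\sum_a\mathbb E_\theta\langle Pv_a,\mathcal S\rangle^2\le(1+o(1))\,k\operatorname{tr}P^2+\mathrm{poly}.$$
By Cauchy–Schwarz, the score term is at most $(1+o(1))\sqrt{kD\,\mathcal E_k(f_k^*)}$.

*The prior term.* By (2), the Yule–Walker equations and Cramer's rule, each $J^+_{ij}$ is a rational function of $\vartheta$ of degree poly. It has no poles on the support of $\rho$. On a coordinate line it therefore has only poly intervals of monotonicity.

On each such interval, integration by parts bounds $\int\rho\,|\partial_iJ^+_{ij}|$ by $2\eta^{-1}$ times the integral of $|\partial_i\rho|$ over the whole line. Summing over the intervals and integrating over the lines gives
$$\mathbb E\|g\|\le\mathrm{poly}/\eta.$$
The first two derivatives of $\Xi$ are poly on the support of $\rho$. So we also have $\|g\|\le\mathrm{poly}\,\eta^{-4}\le k^2$ pointwise.

By Jensen's inequality and (8), $\|\mathrm{err}\|_{L^q}\le2\|f_0-Y\|_{L^q}\le k^{-1/2+o(1)}$ for every fixed $q$. Hölder's inequality now bounds the prior term by
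$$k^{-1/2+o(1)}\,\|g\|_{L^1}^{1-1/q}\,\|g\|_{L^\infty}^{1/q}\le k^{-\epsilon/8+2/q+o(1)},$$
which tends to zero when $q>16/\epsilon$.

Substituting these three estimates into (14) gives $k\,\mathcal E_k(f_k^*)\ge(1-o(1))D$. Letting $\epsilon\to0$ in both stages proves the risk formula.

### Stage 3: The Threshold

The Cauchy–Schwarz inequality for Green energy, together with (1), gives
$$|\nu_s|^2=\Big(\int U^{\nu_0}d\nu_s\Big)^2\le\int U^{\nu_0}d\nu_0\int U^{\nu_s}d\nu_s\le|\nu_0|\,|\nu_s|.$$
So $\mathcal C(s)\le\mathcal C(0)$.

The constraint gives $\mathcal C(s)\le4/s$, with equality exactly when $\nu_s=4\mu/s$. By (1) and the continuity of $U^\mu$, this happens exactly when $4U^\mu\le s$ on $[\alpha,\beta]$. ∎

## Appendix A.4: Complete Proof of Theorem 2 (Risk Separation)

By Theorem 1, it suffices to consider a subsequence along which $\mathcal E_k(f_\ell^{\rm ERM})=O(\kappa/k)$.

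### Part 1: The Cost of an Autoregression

Enlarge $L$ if necessary so that $L\ge\ell$, and pad $\Phi_\ell$ with zeros. Put
$$\mathrm{bias}=\mathbb E\|(\Phi_\ell-\Phi_L)u_k^L\|^2=\mathbb E\operatorname{tr}(\Sigma_\ell-\Sigma_L).$$
By (7) and the triangle inequality, $\mathrm{bias}\le k^{-1+o(1)}$. By (6), the cross term between $(\Phi_\ell-\Phi_L)u_k^L$ and $Z_\ell u_k^\ell$ is then at most $k^{-3/2+o(1)}$.

In $Z_\ell$, replace the residual $x_{t+1}-\Phi_\ell u_t^\ell$ by the innovation $x_{t+1}-\Phi_Lu_t^L$. The change is $\Phi_L-\Phi_\ell$ times a centered sample covariance times $T_\ell^{-1}$. It moves the prediction by at most $k^{-1+o(1)}$ in $L^2$. The new sum is a martingale with covariance $\Sigma_L\otimes T_\ell^{-1}/(k-\ell)$. So (6) gives
$$\mathcal E_k(f_\ell^{\rm ERM})=\mathrm{bias}+(1+o(1))\frac{m^2\ell}k.\tag{15}$$
In particular $\mathrm{bias}=O(\kappa/k)$ and $\ell=O(\kappa)$. We may therefore return to $L=\lceil K_0\kappa\rceil\ge\ell$.

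### Part 2: Small Bias Forces the Autoregression to Contain $V$

Let $\Pi_\ell$ be the orthogonal projection onto the matrices $\Phi\bar T^{1/2}$ with $\Phi$ vanishing beyond lag $\ell$. Repeat Stage 1 of Appendix A.3 at the shorter context length $k'=\lfloor k/\kappa\rfloor$. Keep the same $V$ and $\mathcal G$, and use $\Pi_\ell\hat\Psi$ in place of $\hat\Psi$ in $f_1$. The coefficient error becomes
$$\Pi_V\Pi_\ell(\hat\Psi-\Psi)+(I-\Pi_V)(\Psi'-\Psi)-\Pi_V(I-\Pi_\ell)\Psi .$$
By (3), the last term has risk $O(\mathrm{bias})=O(1/k')$ on $\mathcal G$. Hence
$$k'\mathcal E_{k'}(f_{k'}^*)\le\|\Pi_V\Pi_\ell\|_F^2+o(\kappa).$$
Since $\log k'\sim\kappa$, Theorem 1 shows that the left side is $D_k+o(\kappa)$. Therefore
$$\|(I-\Pi_\ell)\Pi_V\|_F^2=\dim V-\|\Pi_V\Pi_\ell\|_F^2=O(\epsilon\kappa).\tag{16}$$

### The Separation

Let $(F_j)$ be an orthonormal basis of $\mathcal V$ in $L^2(\mathbb T)$, and let $F_j^\ell$ be the truncation of $F_j$ to $\ell$ lags. Since $\Theta F_j$ is analytic in the disc with unit $L^2(\mathbb T)$ norm, $\|F_j\|\le e^{O(\kappa)}$ on $|z|=r$. For large $K_0$, the tail of $F_j$ beyond lag $L$ is therefore $O(1/k)$. The matrices $\bar T^{\pm1}$ are bounded, so (16) implies
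$$\sum_j\|F_j-F_j^\ell\|_{L^2(\mathbb T)}^2=O(\epsilon\kappa).\tag{17}$$

If $z_1,z_2,\dots$ are the zeros of $\Theta$, each matrix entry of $\mathcal V$ has the Takenaka–Malmquist orthonormal basis
$$\frac{\sqrt{1-z_j^2}}{z-z_j}\prod_{i<j}\frac{1-z_iz}{z-z_i}.$$
This basis and Bessel's inequality give, respectively,
$$\sum_j\|F_j(e^{i\omega})\|_F^2\ge2m^2\sum_{j\le n}\frac{1-y_j^2}{|e^{i\omega}-y_j|^2},\qquad\sum_j\|F_j^\ell(e^{i\omega})\|_F^2\le m^2\ell .$$

Integrate both over an arc $E$ around $\omega=0$, and compare them using (17) and the triangle inequality. Let $d\to\infty$ and then $\epsilon\to0$. We obtain
$$\liminf\frac\ell\kappa\ge\frac1{2|E|}\int_E\int\frac{1-y^2}{|e^{i\omega}-y|^2}\,d\nu_s(y)\,d\omega .$$
As the arc shrinks, the right side tends to $\frac12\int\frac{1+y}{1-y}\,d\nu_s$.

By (15) and Theorem 1, the ratio of excess risks is at least $(1+o(1))\,2\ell/(\mathcal C(s)\kappa)$. This proves the first inequality. The second holds because $\nu_s$ is supported in $[\alpha,\beta]$. ∎
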